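# Exact Rosenthal-type bounds and convex comparison for functions of independent random variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $Y$ be a real function of independent random variables $X_1,\dots,X_n$, and suppose that averaging out $X_i$ changes $Y$ by at most an amount $R_i$ that depends on $X_i$ alone. For every real $t>2$, the exact upper bound on $\mathsf E|Y-\mathsf EY|^t$ in terms of $\sum\mathsf ER_i^t$ and $\sum\mathsf ER_i^2$ is shown to be the same as for sums of independent zero-mean real random variables. For Lipschitz functions of independent Bernoulli variables with arbitrary biases, linear functions are shown to be extremal for every convex function of $Y-\mathsf EY$. The same holds for Poisson processes with nonatomic intensity and a square-integrable Lipschitz bound. The martingale analogues of these statements are false. Applications include exact bounds on the central moments of norms of sums in any separable Banach space, in terms of the mean distances of the summands to their independent copies.

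## 1. Introduction, summary, and discussion

Let $X_1,\dots,X_n$ be independent random variables (r.v.'s) with distributions $\mu_1,\dots,\mu_n$ on measurable spaces $\mathfrak X_1,\dots,\mathfrak X_n$. Let $Y=g(X_1,\dots,X_n)$ be an integrable real r.v. Write $\mathsf E^{(i)}$ for integration with respect to $X_i$ only, and put
$$\Delta_iY:=Y-\mathsf E^{(i)}Y.$$
Throughout, $Z$ is a standard normal r.v. and $\operatorname{sgn}0:=1$.

For $t>2$ and $A,B\in(0,\infty)$, the exact Rosenthal bound is
$$\mathcal E_t(A,B):=\sup\Big\{\mathsf E\Big|\sum\xi_i\Big|^t:\ \sum\mathsf E|\xi_i|^t\le A,\ \ \sum\mathsf E\xi_i^2\le B^2\Big\},$$
the supremum being over all finite families of independent zero-mean real r.v.'s. One has
$$\mathcal E_t(A,B)=\begin{cases}A+\mathsf E|Z|^t\,B^t&\text{if }2<t\le4,\\[2pt] c^t\,\mathsf E|\Pi_\lambda-\lambda|^t&\text{if }t\ge5,\end{cases}\tag{1}$$
where $c^t\lambda=A$, $c^2\lambda=B^2$, and $\Pi_\lambda$ is Poisson with mean $\lambda$. For $t\le3$ and $t\ge5$ this is due to Pinelis [11]. The evaluation was recently completed in [15], to which we refer for $4<t<5$. A short verification for $3<t\le4$ is included in Section 3 for convenience.

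Our first result is that nonlinear functions obey the same bound.

**Theorem 1.** *Let $t>2$. Suppose that, for some measurable functions $r_i$,*
$$|\Delta_iY|\le R_i:=r_i(X_i)\quad\text{almost surely (a.s.) for all }i.\tag{2}$$
*If $\sum\mathsf ER_i^t\le A$ and $\sum\mathsf ER_i^2\le B^2$, then*
$$\mathsf E|Y-\mathsf EY|^t\le\mathcal E_t(A,B).\tag{3}$$

A sum $\sum\xi_i$ as above satisfies (2) with $R_i=|\xi_i|$. So (3) is exact for all $t$, $A$, and $B$.

Rosenthal-type bounds for nonlinear functions were obtained by Pinelis [9, 10], who applied martingale inequalities to the Doob decomposition of $Y$. Moment inequalities under more flexible conditions, with non-optimal constants, were obtained by the entropy method in [3]. For $t\le3$, the martingale approach together with an inequality from [11, 12] does yield (3). The new case is $t>3$.

No argument that uses only the sizes of the martingale differences can prove Theorem 1. Indeed, let $\xi_i$ be iid standardized Bernoulli r.v.'s with $\mathsf E\xi_1^3>0$. Put $S_0:=0$ and $S_i:=S_{i-1}+\xi_i\operatorname{sgn}S_{i-1}$. The differences of this martingale have the independent moduli $|\xi_i|$, and yet
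$$\mathsf ES_n^4=3n(n-1)+n\mathsf E\xi_1^4+4\mathsf E\xi_1^3\sum_{i<n}\mathsf E|S_i|\ \ge\ 3n^2+\kappa n^{3/2}\tag{4}$$
for some $\kappa>0$ and all large $n$. For any fixed $K$, this eventually exceeds $\mathcal E_4(Kn,\sqrt n)=3n^2+Kn$.

For $t\ge3$, Theorem 1 follows from a comparison with compound Poisson distributions. Let $\mathcal F_t$ be the class of all $f\in C^2(\mathbb R)$ such that $f''$ is nonnegative, convex, and $O(1+|x|^{t-2})$. This class contains $|\cdot|^t$.

**Theorem 2.** *Let $t\ge3$, and assume (2) with $\mathsf ER_i^t<\infty$ for all $i$. For measurable functions $\sigma_i:\mathfrak X_i\to\{-1,1\}$, let $P_\sigma$ be the centered compound Poisson r.v. whose Lévy measure is the sum of the distributions of the $\sigma_i(X_i)R_i$. Then*
$$\mathsf Ef(Y-\mathsf EY)\le\sup_\sigma\mathsf Ef(P_\sigma)\quad\text{for all }f\in\mathcal F_t.$$

For sums of zero-mean r.v.'s, this comparison is due to Utev [13]. When each $X_i$ takes only two values, much more is true: the comparison is exact for each $n$ and each convex function.

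**Theorem 3.** *Let $X_i\in\{0,1\}$ with $\mathsf P(X_i=1)=p_i\in(0,1)$. Suppose that changing the $i$th argument changes $g$ by at most a constant $r_i$. Then there is a random vector $\sigma\in\{-1,1\}^n$, independent of $(X_1,\dots,X_n)$, such that*
$$\mathsf Ef(Y-\mathsf EY)\le\mathsf Ef\Big(\sum_i\sigma_ir_i(X_i-p_i)\Big)\quad\text{for all convex }f:\mathbb R\to\mathbb R.\tag{5}$$
*Hence, for each convex $f$, the maximum of $\mathsf Ef(Y-\mathsf EY)$ over all such $g$ is attained at one of the linear functions $\sum\pm r_ix_i$.*

*If in addition all $p_i\le\frac12$ and $f$ is even and of class $C^4$ with $f^{(4)}$ convex, then the maximum is attained at $\sum r_ix_i$. This applies to $f=|\cdot|^t$ with $t=4$ or $t\ge5$.*

The signs in (5) are explicit. Write the Doob decomposition as
$$Y-\mathsf EY=\sum_i h_i(X_1,\dots,X_{i-1})(X_i-p_i),$$
and let $(X_i')$ be an independent copy of $(X_i)$. One can then take
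$$\sigma_i=\operatorname{sgn}h_i(X_1',\dots,X_{i-1}').\tag{6}$$

**Theorem 4.** *Let $\eta$ be a Poisson process with a nonatomic $\sigma$-finite intensity measure $\nu$, and let $0\le r\in L^2(\nu)$. Let $F=F(\eta)$ be an integrable r.v. such that $|F(\eta+\delta_z)-F(\eta)|\le r(z)$ for $\mathsf P\otimes\nu$-almost all $(\eta,z)$. Then, for every convex $f:\mathbb R\to\mathbb R$,*
$$\mathsf Ef(F-\mathsf EF)\le\sup_\sigma\mathsf Ef\Big(\int\sigma r\,d(\eta-\nu)\Big),\tag{7}$$
*where $\sigma$ ranges over the nonrandom measurable functions with values $\pm1$. If in addition $f$ is even and of class $C^4$ with $f^{(4)}$ convex, then the supremum is attained at $\sigma\equiv1$.*

The integrals in (7) themselves satisfy the condition on $F$, so this bound is exact as well.

For the variance and for exponential moments, the extremality of additive functions on product spaces was shown by Alon, Boppana, and Spencer [1]. If all $p_i=\frac12$, or if $g$ is nondecreasing, then (5) with $\sigma_i\equiv1$ follows by the classical one-step argument going back to Hoeffding [5]. One-sided comparisons for separately Lipschitz functions were given by Bentkus [2] and Pinelis [8].

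On the Poisson space, exponential bounds are due to Wu [14] and Houdré [6], and convex comparisons to Klein, Ma, and Privault [7]. For nonmonotone functionals, the latter comparisons require $f'$ to be convex, which excludes $|\cdot|^t$ for $t>2$.

The use of an independent copy in (6) is borrowed from decoupling theory. Hitczenko's theorem [4] gives a comparison of $L^t$ norms for general martingales, up to a universal factor. Example (4) shows that in that generality the factor cannot be $1$.

Condition (2) can be relaxed to a condition on moments, like the one on conditional variances in [10]. The price is a constant factor in $A$, and there is no loss in $B$.

**Theorem 5.** *For each $t>2$ there is a constant $K_t<\infty$ with the following property. If $a_i,b_i$ are positive numbers such that*
$$\mathsf E^{(i)}|\Delta_iY|^t\le a_i\quad\text{and}\quad\mathsf E^{(i)}(\Delta_iY)^2\le b_i^2\quad\text{a.s. for all }i,\tag{8}$$
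*then*
$$\mathsf E|Y-\mathsf EY|^t\le\mathcal E_t\Big(K_t\sum a_i,\ \big(\textstyle\sum b_i^2\big)^{1/2}\Big).$$
*One can take $K_t=1$ for $t\le3$, and $K_4=8$.*

By (4), this also fails for martingales at $t=4$, whatever the constant. We do not know whether one can take $K_t=1$ for $t>3$.

All five theorems are proved in Section 3.

## 2. Application to separately Lipschitz functions and to norms of sums

As in [9, 10], call $g$ *separately Lipschitz* if there are measurable functions $\rho_i$ such that $|g(x)-g(x')|\le\rho_i(x_i,x_i')$ whenever $x$ and $x'$ differ at most in the $i$th coordinate. Let $C_t\le2^t$ be the best constant in the inequality $\mathsf E|\zeta-\mathsf E\zeta|^t\le C_t\mathsf E|\zeta|^t$. This constant was found in [9].

**Corollary 6.** *Let $t>2$, let $g$ be separately Lipschitz, and let $Y$ be integrable.*

*(i) Put $R_i:=\int\rho_i(X_i,z)\,\mu_i(dz)$. If $\sum\mathsf ER_i^t\le A$ and $\sum\mathsf ER_i^2\le B^2$, then (3) holds. In particular, this applies to $Y=\|X_1+\dots+X_n\|$ in any separable Banach space, with $\rho_i(x,z)=\|x-z\|$. For all $t,A,B$, the bound is exact over the class of such norms of sums, with $n$ arbitrary.*

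*(ii) For any points $x_i,y_i\in\mathfrak X_i$ for which the sums below are positive and finite,*
$$\mathsf E|Y-\mathsf EY|^t\le\mathcal E_t\Big(K_tC_t\sum\mathsf E\rho_i(X_i,x_i)^t,\ \big(\textstyle\sum\mathsf E\rho_i(X_i,y_i)^2\big)^{1/2}\Big).$$

The inequality in (i) is a case of Theorem 1, and its exactness is checked in Section 3. For (ii), note that $\Delta_iY=\zeta-\mathsf E^{(i)}\zeta$, where $\zeta$ is the difference between $Y$ and the value of $g$ with $X_i$ replaced by $x_i$ or by $y_i$. Theorem 5 then applies.

Part (ii) uses the same quantities as the concentration inequalities in [10, Section 2]. By (1), for $t\le4$ its variance term has the coefficient $\mathsf E|Z|^t$, which is optimal by the central limit theorem. The corresponding coefficient in [10] is $t-1$ for $t\le3$, and exceeds $t-1$ for $3<t\le4$.

In part (i), the mean distance $R_i$ cannot be replaced by the distance to an arbitrary fixed point. For instance, let $X=1$ with probability $\varepsilon^2$ and $X=-\varepsilon$ otherwise. Then $\mathsf E(X-\mathsf EX)^4=\varepsilon^2+4\varepsilon^3+O(\varepsilon^4)$, whereas $\mathsf EX^4+3(\mathsf EX^2)^2=\varepsilon^2+O(\varepsilon^4)$.

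For randomly selected vectors and for Poisson sums, the central moments of the norm are bounded by those of the sum of the norms.

**Corollary 7.** *Let $t=4$ or $t\ge5$. In a separable Banach space, consider either of the following pairs.*

*(a) $S=\sum_1^n\beta_ix_i$ and $L=\sum_1^n\beta_i\|x_i\|$, where the $x_i$ are nonrandom vectors and the $\beta_i$ are independent Bernoulli r.v.'s with means at most $\frac12$.*

*(b) $S=\sum_1^NX_i$ and $L=\sum_1^N\|X_i\|$, where the $X_i$ are iid with $\mathsf E\|X_1\|^t<\infty$ and $N$ is an independent Poisson r.v.*

*Then*
$$\mathsf E\big|\|S\|-\mathsf E\|S\|\big|^t\le\mathsf E|L-\mathsf EL|^t.$$

Case (a) is contained in Theorem 3. Case (b) follows from Theorem 4 after one attaches independent uniform marks to the $X_i$, to make the intensity nonatomic. Equality holds when all the vectors lie on one ray from the origin.

Theorem 3 also has an isoperimetric form. Equip $\{0,1\}^n$ with the product measure $\mu$ of that theorem and the metric $\sum r_i|x_i-x_i'|$, where all $r_i>0$. Let $W_1$ be the corresponding Kantorovich distance.

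**Corollary 8.** *For each real $s$, the maximum of*
$$\mu(E)\big(W_1(\mu(\cdot\mid E),\mu)-s\big)$$
*over all $E\subseteq\{0,1\}^n$ is attained at a ball. Here the empty set counts as a ball and has the value $0$.*

Indeed, by the Kantorovich duality, this maximum equals the maximum of $\mathsf E(Y-\mathsf EY-s)_+$ over all 1-Lipschitz $g$. By Theorem 3, the latter is attained at a function $g=\sum\pm r_ix_i$. The corresponding set $\{g>\mathsf EY+s\}$ is a ball centered at the vertex where $g$ is largest.

## 3. Proofs

We remove the variables one at a time. At each step, the function is replaced by a random centered section of itself plus an independent summand. The sections inherit the hypotheses, and their fluctuations pay for any mismatch of signs. This last point rests on the following observation: for real $u,v$ with $|u|\le r$,
$$u\text{ lies between }0\text{ and }r\operatorname{sgn}v,\quad\text{or}\quad u\text{ lies between }0\text{ and }u-v.\tag{9}$$
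The first alternative holds if $u\operatorname{sgn}v\ge0$, and the second holds otherwise.

We also use the standard contraction inequality
$$\mathsf Ef\Big(x+\sum\theta_i\xi_i\Big)\le\mathsf Ef\Big(x+\sum\xi_i\Big)\tag{10}$$
for convex $f$, numbers $\theta_i\in[0,1]$, and bounded independent zero-mean $\xi_i$. It holds because the left-hand side is convex in each $\theta_i$ and, by Jensen's inequality, minimal at $\theta_i=0$.

**Proof of Theorem 3.** We prove (5), with the signs (6), by induction on $n$. The case $n=0$ is trivial. Put
$$Y_j:=g(j,X_2,\dots,X_n),\qquad u:=Y_1-Y_0,\qquad v:=\mathsf Eu=h_1,\qquad c:=\mathsf E^{(1)}Y-\mathsf EY.$$
The r.v.'s $u$ and $c$ depend only on $X_2,\dots,X_n$, and $|u|\le r_1$. Moreover,
$$Y-\mathsf EY=c+u(X_1-p_1),\qquad Y_j-\mathsf EY_j=c+(u-v)(j-p_1).$$

Fix $X_2,\dots,X_n$. By (9), the r.v. $u(X_1-p_1)$ has the same distribution as
$$\theta\,(u-v)(X_1'-p_1)+\theta'\sigma_1r_1(X_1-p_1)$$
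for some $\theta,\theta'\in[0,1]$, one of which is $0$. So (10) gives
$$\begin{aligned}\mathsf Ef(Y-\mathsf EY)&\le\mathsf Ef\big(c+(u-v)(X_1'-p_1)+\sigma_1r_1(X_1-p_1)\big)\\&=\sum_{j=0}^1\mathsf P(X_1'=j)\,\mathsf Ef\big(Y_j-\mathsf EY_j+\sigma_1r_1(X_1-p_1)\big).\end{aligned}$$
Now condition on $X_1$ and apply the induction hypothesis to $Y_j$, whose Doob coefficients are $h_i(j,\cdot)$. This yields (5).

For the last assertion, let $\xi$ be a centered Bernoulli r.v. with parameter $p\le q:=1-p$. The first two moments of $\xi$ and $-\xi$ agree. Hence, by Taylor's formula, for $\phi\in C^3$,
$$\mathsf E\phi(x+\xi)-\mathsf E\phi(x-\xi)=\int\phi'''(x+s)k(s)\,ds,\tag{11}$$
where $2k(s):=\mathsf E(\xi-s)_+^2-\mathsf E(-\xi-s)_+^2$. The function $k$ is even and compactly supported. For $s\ge0$,
$$2k(s)=p(q-s)_+^2-q(p-s)_+^2\ge0,$$
because $(q-s)_+\ge\frac qp(p-s)_+$. By smoothing, the left-hand side of (11) is therefore nonnegative whenever $\phi'$ is convex. After rescaling, these facts apply to each $\xi_i:=r_i(X_i-p_i)$.

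By (11), the function $\phi(x):=\mathsf Ef(x+\xi_i)-\mathsf Ef(x-\xi_i)$ has a convex derivative, since $f^{(4)}$ is convex. So $\mathsf E\phi(x+\xi_j)\ge\mathsf E\phi(x-\xi_j)$ for all $x$ and $j$. It follows that all mixed second differences of
$$\Psi(\sigma):=\mathsf Ef\Big(\sum\sigma_i\xi_i\Big),\qquad\sigma\in\{-1,1\}^n,$$
are nonnegative; that is, $\Psi$ is supermodular. Since $\Psi$ is also even,
$$2\Psi(\sigma)=\Psi(\sigma)+\Psi(-\sigma)\le\Psi(1,\dots,1)+\Psi(-1,\dots,-1)=2\Psi(1,\dots,1).\qquad\square$$

**Proof of Theorem 4.** Subtracting an affine function (a constant, if $f$ is even), we may assume that $f\ge0$.

The r.v. $F$ is measurable with respect to the counts of $\eta$ in countably many sets of finite measure. Since $\nu$ is nonatomic, we can choose, for each $k$, finitely many disjoint cells $E_j$ with measures $\lambda_j\in(0,\infty)$ such that $\sum_j\lambda_j^2\le1/k$. We can also arrange that the completed $\sigma$-algebras $\mathcal G_k$ generated by their counts increase to one that makes $F$ measurable.

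Let $\bar r_j$ be the $\nu$-average of $r$ over $E_j$. For a vector $x$ of zeros and ones, put
$$g_k(x):=\mathsf E\big(F\mid\eta(E_j)=x_j\text{ for all }j\big).$$
Changing $x_j$ from $0$ to $1$ amounts to adding one independent point with distribution $\nu(\cdot\cap E_j)/\lambda_j$. So it changes $g_k$ by at most $\bar r_j$.

Let $\beta_j:=\min(\eta(E_j),1)$, $p_j:=\mathsf E\beta_j\le\lambda_j$, and $F_k:=g_k(\beta)$. Then $F_k=\mathsf E(F\mid\mathcal G_k)$ outside an event of probability at most $1/k$. By the martingale convergence theorem, $F_k\to F$ in probability. By Theorem 3,
$$\operatorname{Var}F_k\le\sum\bar r_j^2\lambda_j\le\int r^2d\nu.$$
These two facts imply that $(F_k)$ is bounded in $L^2$, and so $F_k\to F$ in $L^1$.

Theorem 3 also provides nonrandom signs $\sigma_j$ such that
$$\mathsf Ef(F_k-\mathsf EF_k)\le\mathsf Ef\Big(\sum\sigma_j\bar r_j(\beta_j-p_j)\Big).$$
Let $\sigma:=\sigma_j$ on $E_j$ and $\sigma:=1$ off the cells, and put $I:=\int\sigma r\,d(\eta-\nu)$. Then
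$$\mathsf E(I\mid\beta)=\sum\sigma_j\bar r_j\frac{\lambda_j}{p_j}(\beta_j-p_j).$$
By (10) and Jensen's inequality, $\mathsf Ef(F_k-\mathsf EF_k)\le\mathsf Ef(I)$. Fatou's lemma now gives (7).

Under the additional conditions on $f$, one can take all $\sigma_j=1$ once $k\ge4$. The resulting bound holds for every admissible $F$, and in particular for each integral in (7). $\square$

For the remaining theorems, fix $t>2$. Let $H$ be a finite measure on $\mathbb R$ with
$$m_t(H):=\int|z|^{t-2}H(dz)<\infty.$$
Let $T_H$ denote a zero-mean infinitely divisible r.v., independent of all other r.v.'s under consideration, such that
$$\log\mathsf Ee^{i\theta T_H}=\int\frac{e^{i\theta z}-1-i\theta z}{z^2}\,H(dz).$$
The integrand is defined at $z=0$ by continuity. Thus $\mathsf ET_H^2=H(\mathbb R)$.

For $f\in C^2$ with $f''(x)=O(1+|x|^{t-2})$, put
$$D(x,z):=f(x+z)-f(x)-f'(x)z,\qquad L_Hf(x):=\int\!\!\int_0^1(1-s)f''(x+sz)\,ds\,H(dz).$$
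If $H(dz)=z^2\,\mathsf P(\xi\in dz)$, then $L_Hf(x)=\mathsf ED(x,\xi)$.

The operator $L_H$ is the generator of the Lévy process $(T_{sH})_{s\ge0}$, whose maximum modulus over $[0,1]$ is in $L^t$. So Itô's formula and dominated convergence give
$$\frac d{ds}\mathsf Ef(V+T_{sH})=\mathsf EL_Hf(V+T_{sH})\tag{12}$$
for any independent $V\in L^t$, with the right derivative at $s=0$.

The first lemma adapts the comparison of a r.v. with its accompanying compound Poisson law; cf. [11, 13].

**Lemma 1.** *Let $t\ge3$, $f\in\mathcal F_t$, and $e\ge0$. Let $U,W\in L^t$ be zero-mean r.v.'s such that*
$$\mathsf ED(x,U)-\mathsf ED(x,W)\le L_Hf(x)+e\quad\text{for all real }x.$$
*Then $\mathsf Ef(x+U)\le\mathsf Ef(x+W+T_H)+e$ for all real $x$.*

*Proof.* Let the distribution of $V_s$ be the mixture of those of $U$ and $W$ with weights $1-s$ and $s$. Put $\psi(s):=\mathsf Ef(x+V_s+T_{sH})$. By (12),
$$\psi'(s)=\mathsf Ef(x+T_{sH}+W)-\mathsf Ef(x+T_{sH}+U)+\mathsf EL_Hf(x+T_{sH}+V_s).$$
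Since $U$ and $W$ have zero means, the hypothesis applied at $x+T_{sH}$ shows that the first difference is at least $-\mathsf EL_Hf(x+T_{sH})-e$.

The function $L_Hf$ is convex, because $f''$ is, and $\mathsf EV_s=0$. By Jensen's inequality, the last term is at least $\mathsf EL_Hf(x+T_{sH})$. Thus $\psi'\ge-e$, and $\psi(0)\le\psi(1)+e$. $\square$

**Lemma 2.** *Let $t\ge3$ and $f\in\mathcal F_t$. For each $i$, let $\mathcal U_i$ be a bounded closed convex set of zero-mean functions in $L^t(\mu_i)$. Suppose that $\Delta_iY$, as a function of $X_i$, belongs to $\mathcal U_i$ for almost all values of the other variables.*

*Let $e_i\ge0$, and let $\mathcal H_i$ be a set of measures as above with the following property: for each $v\in\mathcal U_i$ there is $H\in\mathcal H_i$ such that*
$$\int\big[D(x,u)-D(x,u-v)\big]\,d\mu_i\le L_Hf(x)+e_i\quad\text{for all }u\in\mathcal U_i,\ x\in\mathbb R.\tag{13}$$
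*Then, for any $V\in L^t$ independent of $(X_1,\dots,X_n)$,*
$$\mathsf Ef(V+Y-\mathsf EY)\le\sup_{H_i\in\mathcal H_i}\mathsf Ef(V+T_{H_1+\dots+H_n})+\sum e_i.$$

*Proof.* The Doob decomposition
$$Y-\mathsf EY=\sum d_i,\qquad d_i:=\mathsf E(\Delta_iY\mid X_1,\dots,X_i),\tag{14}$$
shows that $Y\in L^t$. We use induction on $n$, the case $n=0$ being trivial. For $z\in\mathfrak X_1$, put
$$Y_z:=g(z,X_2,\dots,X_n),\qquad u(z):=Y_z-\mathsf E^{(1)}Y,\qquad v(z):=\mathsf Eu(z),$$
and let $c:=\mathsf E^{(1)}Y-\mathsf EY$. The random function $u$ lies a.s. in $\mathcal U_1$. By the Hahn–Banach and Fubini theorems, so does its mean $v$. Also,
$$Y-\mathsf EY=c+u(X_1),\qquad Y_z-\mathsf EY_z=c+u(z)-v(z).$$

Choose $H_1\in\mathcal H_1$ for this $v$. Note that $H_1$ is nonrandom. Given $V,X_2,\dots,X_n$, apply Lemma 1 with $x=V+c$, $U=u(X_1)$, and $W=(u-v)(X_1)$. Taking expectations, we get
$$\mathsf Ef(V+Y-\mathsf EY)\le\int\mathsf Ef(V+T_{H_1}+Y_z-\mathsf EY_z)\,\mu_1(dz)+e_1.$$

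For $i\ge2$, the r.v. $\Delta_iY_z$ is the section of $\Delta_iY$ at $X_1=z$. So, for almost all $z$, the r.v. $Y_z$ satisfies the hypotheses with $\mathcal U_2,\dots,\mathcal U_n$. The induction hypothesis, with $V+T_{H_1}$ in place of $V$, completes the proof. $\square$

**Lemma 3.** *Let $t>2$ and $e\ge0$. If $H(\mathbb R)\le B^2$ and $m_t(H)+e\le A$, then $\mathsf E|T_H|^t+e\le\mathcal E_t(A,B)$.*

*Proof.* Write $T_H$ as the sum of $k$ independent copies of $T_{H/k}$. By (12) at $s=0$, we have $k\,\mathsf E|T_{H/k}|^t\to m_t(H)$.

Add an independent r.v. $\zeta_k$ that takes each of the values $\pm k$ with probability $ek^{-t}/2$ and is $0$ otherwise. Then $\mathsf E|\zeta_k|^t=e$ and $\mathsf E\zeta_k^2\to0$. By Jensen's inequality,
$$\mathsf E|T_H+\zeta_k|^t\ge(1-ek^{-t})\,\mathsf E|T_H|^t+e.$$
For any $\varepsilon>0$ and all large $k$, these $k+1$ summands divided by $1+\varepsilon$ are admissible in the definition of $\mathcal E_t(A,B)$. Let $k\to\infty$ and then $\varepsilon\downarrow0$. $\square$

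**Proof of Theorem 2.** Let $\mathcal U_i$ consist of the zero-mean functions $u$ with $|u|\le r_i$ almost everywhere. The function $D(x,\cdot)$ is convex, is nonnegative, and vanishes at $0$. So (9) gives, pointwise,
$$D(x,u)\le D(x,u-v)+D(x,r_i\operatorname{sgn}v).$$
Hence (13) holds with $e_i=0$ and $H(dz)=z^2\,\mathsf P(\sigma_i(X_i)R_i\in dz)$, where $\sigma_i:=\operatorname{sgn}v$. Apply Lemma 2 with $V=0$. $\square$

**Proof of Theorem 1.** Each $P_\sigma$ has the form $T_H$ with $H(\mathbb R)=\sum\mathsf ER_i^2$ and $m_t(H)=\sum\mathsf ER_i^t$. So, for $t\ge3$, the result follows from Theorem 2 and Lemma 3.

For $2<t\le3$, we use the following known inequality; see [11, Theorem 1.5], which is based on [12]. If $\mathsf E\xi=0$ and $\mathsf E\xi^2\le b^2$, then
$$\mathsf E|x+\xi|^t\le\mathsf E|\xi|^t+\mathsf E|x+bZ|^t\quad\text{for all real }x.\tag{15}$$
Under (8), the differences in (14) satisfy $\mathsf E|d_i|^t\le a_i$ and $\mathsf E(d_i^2\mid X_1,\dots,X_{i-1})\le b_i^2$. Applying (15) conditionally, replace $d_n,\dots,d_1$ in turn by independent centered normal r.v.'s with variances $b_n^2,\dots,b_1^2$. This gives
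$$\mathsf E|Y-\mathsf EY|^t\le\sum a_i+\mathsf E|Z|^t\Big(\sum b_i^2\Big)^{t/2}.\tag{16}$$
Condition (2) gives the inequalities in (8) with $a_i=\mathsf ER_i^t$ and $b_i^2=\mathsf ER_i^2$. So (3) follows from (1). $\square$

**Proof of Theorem 5.** For $t\le3$, use (16). Let now $t>3$ and $f=|\cdot|^t$. The letters $C,C'$ will denote constants depending only on $t$.

For real $x,u,v$, put $w:=u-v$, $m:=|u|+|v|$, and
$$\begin{aligned}Q&:=D(x,u)-D(x,w)-D(x,v)-\tfrac12f''(x)(u^2-v^2)\\&=vw\int_0^1\!\!\int_0^1\big[f''(x+sv+s'w)-f''(x)\big]\,ds\,ds'-\tfrac12f''(x)w^2.\end{aligned}$$
Here $|sv+s'w|\le m$. If $|x|\le2m$, then $Q\le Cm^t$. If $|x|>2m$, then
$$Q\le C|x|^{t-3}m^2|w|-|x|^{t-2}w^2\le C^2|x|^{t-4}m^4.$$
So in all cases
$$Q\le C\big(m^t+\mathbf 1_{\{t>4\}}|x|^{t-4}m^4\big).\tag{17}$$

Fix $i$, and write $a=a_i$, $b=b_i$, and $c:=(a/b^2)^{1/(t-2)}$. Let $\mathcal U_i$ consist of the zero-mean functions $u$ with $\int u^2d\mu_i\le b^2$ and $\int|u|^td\mu_i\le a$. For $t>4$, Hölder's inequality gives $\int u^4d\mu_i\le b^2c^2$ for such $u$.

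Given $v\in\mathcal U_i$, put
$$H^0(dz):=z^2\,\mathsf P(v(X_i)\in dz)+\Big(b^2-\int v^2d\mu_i\Big)\delta_0(dz).$$
Then $H^0(\mathbb R)=b^2$ and $m_t(H^0)\le a$. Integrating (17), we obtain, for all $u\in\mathcal U_i$,
$$\int\big[D(x,u)-D(x,u-v)\big]d\mu_i\le L_{H^0}f(x)+C'\big(a+\mathbf 1_{\{t>4\}}|x|^{t-4}b^2c^2\big).\tag{18}$$
For $t\le4$, this is (13) with $H=H^0$ and $e_i=C'a$. For $t=4$ one can take $e_i=7a$, since then
$$Q=-6x^2w^2+12xuvw+u^4-v^4-w^4\le6u^2v^2+u^4.$$

For $t>4$, let $H:=H^0*\frac12(\delta_{\kappa c}+\delta_{-\kappa c})$, where $\kappa^2:=2^{t-4}C'$. We use the two inequalities
$$\tfrac12\big(|y+h|^{t-2}+|y-h|^{t-2}\big)\ge(y^2+h^2)^{(t-2)/2}\ge|y|^{t-2}+|y|^{t-4}h^2$$
and
$$|x+sz|^{t-4}\ge2^{4-t}|x|^{t-4}-|z|^{t-4}\qquad(0\le s\le1).$$
Since $t(t-1)\ge12$ and, by Hölder's inequality, $\int|z|^{t-4}H^0(dz)\le b^2c^{t-4}$, they give
$$\begin{aligned}L_Hf(x)-L_{H^0}f(x)&\ge12\kappa^2c^2\int\!\!\int_0^1(1-s)s^2|x+sz|^{t-4}\,ds\,H^0(dz)\\&\ge C'|x|^{t-4}b^2c^2-\kappa^2a.\end{aligned}$$
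Together with (18), this is (13) with $e_i=(C'+\kappa^2)a$. Moreover, $H(\mathbb R)=b^2$, and $m_t(H)\le(1+\kappa)^{t-2}a$ by Minkowski's inequality.

Thus, in every case, (13) holds with $H(\mathbb R)=b_i^2$ and $m_t(H)+e_i\le K_ta_i$, where $K_4=8$. Lemmas 2 and 3 complete the proof. $\square$

**Proof of the exactness in Corollary 6(i).** Let $T$ be a centered compound Poisson r.v. with a finite Lévy measure $\Lambda$ such that $\int|z|^td\Lambda\le A$ and $\int z^2d\Lambda\le B^2$. We first note that $\mathsf E|T|^t$ can be made arbitrarily close to $\mathcal E_t(A,B)$.

For $t\ge3$, this follows from Theorem 2 applied to sums. For $t<3$, take $\Lambda=B^2\varepsilon^{-2}\delta_\varepsilon+A\varepsilon^t\delta_{1/\varepsilon}$, which meets the constraints after $T$ is rescaled by a factor tending to $1$ as $\varepsilon\downarrow0$. In the limit, the event of no large jump contributes at least $\mathsf E|Z|^tB^t$ to $\mathsf E|T|^t$, and the event of exactly one large jump contributes at least $A$.

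Write $T=X_1+\dots+X_n$ with iid summands. Then $\mathsf E|X_1|\le\frac2n\int|z|\,d\Lambda$ and $R_i\le|X_i|+\mathsf E|X_1|$. By (12) and Minkowski's inequality,
$$\limsup_{n\to\infty}\sum\mathsf ER_i^s\le\int|z|^sd\Lambda\quad\text{for }s\in\{2,t\}.$$
Adding a constant $x_0$ to $X_1$ does not change the $R_i$, and $|x_0+T|-\mathsf E|x_0+T|\to T$ in $L^t$ as $x_0\to\infty$. After a rescaling by a factor tending to $1$, this proves the exactness, already for the space $\mathbb R$. $\square$

**Verification of (1) for $3<t\le4$.** The lower bound is Lemma 3 with $H=B^2\delta_0$ and $e=A$. For $t=4$, the upper bound follows by expanding the fourth power.

For $3<t<4$, by Theorem 2 it suffices to bound $\mathsf E|T_H|^t$. There is a constant $c_t>0$ such that
$$|x|^t=c_t\int_0^\infty\big(\cos\theta x-1+\tfrac12\theta^2x^2\big)\theta^{-t-1}d\theta.$$
Put $s:=\theta^2H(\mathbb R)/2$ and $\psi:=\int(1-\cos\theta z)z^{-2}H(dz)\in[0,s]$. Then $\mathsf E\cos\theta T_H\le e^{-\psi}\le e^{-s}+s-\psi$, and so
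$$\mathsf E\cos\theta T_H-1+s\le(e^{-s}-1+s)+(s-\psi).$$
Integration in $\theta$ gives $\mathsf E|T_H|^t\le\mathsf E|Z|^tH(\mathbb R)^{t/2}+m_t(H)$. $\square$
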